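# Computational Limits of Policy Learning with Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A budget is divided among $J$ programs, each receiving at most a share $1/k$, using Gaussian estimates with known covariance. The PoLeCe rule of Chernozhukov, Lee, Rosen and Sun has regret of at most about $\sqrt J$ standard errors of the best allocation. When that allocation is unique, exhaustive search lowers this multiplier to order $\sqrt{k\log(eJ/k)}$, and for some covariance matrices to a constant. We show that, under hardness assumptions, polynomial-time rules cannot secure these gains. If learning with errors is hard and $k=J/2$ is large, every such rule needs a multiplier above $\sqrt J/15$ in some one-factor model where exhaustive search needs only 8. Under a conjecture on detecting a small cluster in Gaussian data, the best worst-case multiplier in polynomial time is $\sqrt{\min\{J,\kappa k\}}$ up to logarithms, where $1/\kappa$ is a lower bound on the eigenvalues of the correlation matrix. This characterization requires $J$ polynomial in $k$ and $6k\le\min\{J,\kappa k\}\le k^{2-\delta}$ for a fixed $\delta>0$. With no hardness assumption, we also show that when $k=o(J)$ the entire efficient decision frontier can have regret of order $\sqrt J$ standard errors.

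**Keywords:** budget allocation, regret bounds, statistical–computational gaps

**JEL classification codes:** C13, C44, C63

## 1. Introduction

Suppose that a decision maker (DM) must spread a budget over $J$ programs and may give no program more than a share $1/k$. With known returns, she would sort the programs and fund the top $k$. She has only estimates, whose errors may be correlated because the programs were evaluated on overlapping samples or share inputs. Some combinations of programs are then measured much more precisely than others. If the best combination happens to be measured well, she would like her loss to be correspondingly small. How small can she make it?

Chernozhukov, Lee, Rosen and Sun (2026), henceforth CLRS, give one answer. Their rule, PoLeCe, maximizes a simultaneous lower confidence bound over all allocations and is computed by convex optimization. With high probability its regret is at most about $\sqrt J$ times the standard error of the best allocation. We call this factor the *multiplier*. Since standard errors fall with the square root of the sample size, halving the multiplier is worth as much as quadrupling the data.

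The multiplier $\sqrt J$ looks wasteful. It pays for inference on a continuum of allocations, although a unique best allocation always funds exactly $k$ programs in equal shares. Applying the results of CLRS to these *bundles* alone gives a multiplier of order at most $\sqrt{k\log(eJ/k)}$, whatever the correlations. There are $\binom Jk$ bundles, however. Can a practical rule obtain the same guarantee?

We give three negative answers.

1. *Tuning the risk penalty does not help.* For $k=o(J)$, we construct independent estimates for which every allocation on the efficient decision frontier has regret above $\sqrt J/64$ standard errors, with probability tending to one (Proposition 2). No hardness assumption is involved.
2. *The gap between feasible and infeasible rules can be as large as possible in order.* Let $k=J/2$ be large. Under the learning with errors assumption, every polynomial-time rule fails to attain $\sqrt J/15$ in some one-factor model where search over bundles attains 8. Under the randomized exponential time hypothesis, a gap of the same order persists for subexponential-time rules (Proposition 3).
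3. *The worst-case cost of correlation is computational.* Let the eigenvalues of the correlation matrix be at least $1/\kappa$, and put $M=\min\{J,\kappa k\}$. Suppose that $J$ is polynomial in $k$ and $6k\le M\le k^{2-\delta}$. Up to logarithms, the best worst-case multiplier among all rules is $\sqrt k$. Under a conjecture on Gaussian mixtures, the best in polynomial time is $\sqrt M$ (Proposition 4).

For example, let $k=J^{0.6}$ and leave the correlations unrestricted. Ignoring logarithms, exhaustive search attains $J^{0.3}$ and PoLeCe attains $J^{0.5}$. Under the mixture conjecture, no polynomial-time rule improves on the second exponent.

The computational bounds concern the guarantee itself. They cover rules that randomize, leave the frontier, or report no confidence bound. They also arise without the familiar sources of difficulty: returns are unrestricted, the covariance is known, and empirical welfare is maximized by sorting.

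The paper connects three literatures. The first studies decisions based on confidence bounds, including CLRS and Andrews and Chen (2026), and the closely related principle of pessimism. Xiao et al. (2021), Li, Ma and Srebro (2022), and Jin et al. (2022) prove information-theoretic lower bounds for pessimistic policy learning. Li, Ma and Srebro also show that rectangular confidence sets can outperform ellipsoids, and our ranking rule uses that idea. Bounds of this type apply to exhaustive search as well, so they cannot give our separations.

The second literature concerns the computation of variance penalties (Swaminathan and Joachims, 2015). Wang, Krishnamurthy and Slivkins (2024) replace such a penalty by a tractable one with a weaker guarantee. We show that in the allocation problem some weakening is unavoidable under our assumptions, and we determine its size.

The third studies statistical–computational gaps. Zhang, Wainwright and Jordan (2014) show that ill-conditioning has a computational cost in sparse regression. The closest precedents for Proposition 4 are Kelner et al. (2024) and Buhai, Ding and Tiegel (2024). They obtain a conditional quadratic gap for sparse regression by hiding a sparse combination of covariates with small variance. We also hide such a combination. Their parameter is sparse and their covariance must be learned, whereas our DM is given the covariance and faces arbitrary returns, so a different reduction is needed. Proposition 3 adapts the injective-versus-lossy argument of Peikert and Waters (2008).

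Section 2 introduces the problem, the benchmark rules, and the frontier example. Section 3 states the computational lower bounds. Section 4 discusses when improvement is feasible, and Section 5 concludes. All proofs are in the appendix.

## 2. Regret Multipliers for Budget Allocation

### 2.1 Setting

The DM observes $\widehat R\sim N(R,\Omega)$. The return vector $R\in\mathbb R^J$ is unrestricted, and $\Omega$ is known and positive definite. For an integer $1\le k\le J$, her menu is

$$
\Pi_k=\Big\{\pi\in[0,1/k]^J:\ \sum_j\pi_j=1\Big\}.
$$

This is the allocation problem of CLRS with a common cap on shares and with the sample size absorbed into $\Omega$. Write

$$
V(\pi)=\pi'R,\qquad \widehat V(\pi)=\pi'\widehat R,\qquad s(\pi)=\sqrt{\pi'\Omega\pi},\qquad Z_\pi=\frac{\widehat V(\pi)-V(\pi)}{s(\pi)},
$$

and $V_{\max}=\max_{\Pi_k}V$. The set of bundles, $\mathcal B_k$, consists of the vertices of $\Pi_k$. Let $\kappa(\Omega)$ be the reciprocal of the smallest eigenvalue of the correlation matrix of $\widehat R$. It equals one for independent estimates.

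A *rule* maps $(k,\Omega,\widehat R)$, possibly at random, to an allocation $\widehat\pi\in\Pi_k$. It *attains multiplier $K$ at $\Omega$* if

$$
\Pr\{V_{\max}-V(\widehat\pi)\le K\,s(\pi^*)\}\ge0.9 \tag{1}
$$

for every $R$ that has a unique best allocation $\pi^*$.

This is the form of the regret bound in Proposition 3 of CLRS, with $\alpha=\beta=0.05$. At exact ties their bound uses the most precisely estimated optimal allocation, which need not be a bundle. We do not require that property or claim it for the other rules below. Our lower bounds therefore apply to their stronger guarantee too.

### 2.2 Three Rules

For a set $\mathcal M$ of allocations, let $q(\mathcal M)$ be the 0.95-quantile of $\max_{\pi\in\mathcal M}Z_\pi$. Each of the following rules maximizes a lower confidence bound and reports the maximized value.

- *PoLeCe* maximizes $\widehat V(\pi)-q(\Pi_k)s(\pi)$ over $\Pi_k$.
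- The *bundle rule* maximizes $\widehat V(\pi)-q(\mathcal B_k)s(\pi)$ over $\mathcal B_k$. It is PoLeCe for the finite menu of bundles.
- The *ranking rule* funds the $k$ programs with the largest values of $\widehat R_j-\sqrt{2\Omega_{jj}\log(20J)}$.

**Proposition 1 (Benchmarks).** *Each rule reports a 95 percent lower confidence bound for the welfare of its choice. At every $\Omega$, the rules attain the multipliers*

$$
\begin{aligned}
K_{\rm PoLeCe}&=\sqrt J+4.1,\\
K_{\rm bundle}&=\mathrm E\max_{\pi\in\mathcal B_k}Z_\pi+4.1\ \le\ \sqrt{2k\log(eJ/k)}+4.1,\\
K_{\rm rank}&=\sqrt{2\kappa(\Omega)\,k\log(20J)}+1.65 .
\end{aligned}
$$

*Conversely, if $k$ is large enough and $J\ge2k$, no rule attains $\sqrt k/10$ at $\Omega=I$.*

The upper bounds follow from the argument of CLRS. Together with the converse, they show that the best worst-case multiplier among all rules is $\sqrt k$ up to a logarithmic factor, for any bound on $\kappa(\Omega)$.

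The ranking rule runs in polynomial time. So does PoLeCe, which may use $\sqrt J+2.45$ in place of its critical value without changing the stated multiplier.

### 2.3 The Limits of Risk-Aware Rules

A risk-aware rule maximizes $\widehat V(\pi)-\widehat c\,s(\pi)$ over $\Pi_k$ for a possibly data-dependent penalty $\widehat c\ge0$. This class includes empirical welfare maximization, PoLeCe, and the screened rule in the online appendix of CLRS. No such rule selects an allocation that is *dominated*, meaning that another allocation has both a higher estimate and a lower standard error.

**Proposition 2 (Regret along the Frontier).** *Let $J\to\infty$ with $k=o(J)$. There are a diagonal $\Omega$ and a return vector with a unique best allocation $\pi^*$ such that, with probability tending to one, every allocation with regret at most $\sqrt J\,s(\pi^*)/64$ is dominated.*

Even a penalty chosen with knowledge of $R$ therefore leaves the multiplier at order $\sqrt J$. In the example, small positions in many noisy programs produce high estimated welfare with a low standard error. This pushes every good allocation off the frontier.

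## 3. Formal Lower Bounds

We now allow arbitrary rules and restrict only their running time. A rule is *polynomial-time* if it is a randomized algorithm whose running time is polynomial in the length of its input. We follow the usual convention that real numbers are supplied to polynomially many digits. All covariance matrices in our reductions have eigenvalues of at least $1/J$, so rounding changes the relevant distributions by an exponentially small amount in total variation. We suppress it.

Two sequences of distributions are *indistinguishable* if, for every polynomial-time test, the difference between its rejection probabilities under the two tends to zero. Tests may be given polynomially many bits of advice that depend only on the size parameters.

### 3.1 Factor Models

Our first result uses either of two standard conditions.

**(L)** For each fixed $\varepsilon\in(0,1)$, let $r=\lceil J^\varepsilon\rceil$ and let $Q$ be the least prime above $J^3$. Draw $u,a_1,\dots,a_J$ independently and uniformly from $\mathbb Z_Q^r$. The following two laws of $(a_j,b_j)_{j\le J}$ are indistinguishable. In the first, the $b_j$ are independent and uniform on $\mathbb Z_Q$. In the second, $b_j=a_j'u+e_j \bmod Q$, where the $e_j$ are independent $N(0,r)$ variables rounded to integers.

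**(E)** For some $\gamma>0$, no randomized algorithm decides the subset sum problem on $n$ integers in time $2^{\gamma n}$ times a polynomial in the input length.

Condition (L) is the learning with errors assumption, which Regev (2009) derives from the quantum hardness of worst-case lattice problems. Condition (E) follows from the randomized exponential time hypothesis, by the sparsification lemma of Impagliazzo, Paturi and Zane (2001) and the textbook reduction from 3-SAT.

**Proposition 3 (Gaps in Factor Models).** *Let $J=2k$, and consider matrices $\Omega=I+F'F$, where $F$ is a $d\times J$ integer matrix of factor loadings.*

*(a) Assume (L). For every polynomial-time rule and all large even $J$, there is such an $\Omega$, with $d=1$ and loadings of at most $J$ binary digits, at which $K_{\rm bundle}\le8$ and the rule does not attain $\sqrt J/15$.*

*(b) Assume (L) and fix $\varepsilon\in(0,1)$. The same conclusion holds with $d=\lceil J^\varepsilon\rceil+1$, loadings bounded in absolute value by $J^4$, and $K_{\rm bundle}\le\sqrt d+7$.*

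*(c) Assume (E). There is $c>0$ with the following property. For every rule running in time $2^{cJ}$ times a polynomial in the input length, and infinitely many even $J$, there is such an $\Omega$, with $d=1$, at which $K_{\rm bundle}\le8$ and the rule does not attain $c\sqrt J$.*

PoLeCe attains $\sqrt J+4.1$ at every $\Omega$. Under (L), it is therefore optimal up to a constant among polynomial-time rules, even on the class of one-factor models in which a multiplier of 8 is statistically attainable. Part (b) shows that nearly the same gap occurs with a polynomial condition number.

The result also limits the finite-menu theory of CLRS. Their regret bound for the menu $\mathcal B_k$ is valid, but under (L) no polynomial-time rule always comes within a factor $\sqrt J/120$ of it. This remains so when the rule may return any allocation in $\Pi_k$.

In the construction, exactly one bundle has no exposure to the factors. Under (L), the loadings look like those of a model in which exponentially many bundles have no exposure. The data carry too little information to choose well in the second model, and a polynomial-time rule must perform about equally in the two.

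### 3.2 The Worst-Case Multiplier

Proposition 3 uses covariance matrices at which the bundle rule does unusually well. We next ask whether its *worst-case* guarantee is attainable in polynomial time when $k$ is much smaller than $J$.

Let $m=\lfloor N/\log^3N\rfloor$. Under $\mathbb P_0$, the vectors $X_1,\dots,X_N$ are independent $N(0,I_m)$. Under $\mathbb P_1$, a direction $z$ is drawn uniformly from the unit sphere, and

$$
X_j=\theta_jz+(I-zz')\gamma_j,\qquad \theta_j=\frac{B_j-\rho}{\sqrt\rho}+\sqrt\rho\,\nu_j. \tag{2}
$$

Here $\gamma_j\sim N(0,I_m)$, $\nu_j\sim N(0,1)$ and $B_j\sim\mathrm{Bernoulli}(\rho)$ are independent. Given $z$, this is a mixture of two Gaussians with overall mean zero and identity covariance. A fraction $\rho$ of the observations forms a separate cluster along $z$.

**(M)** For each fixed $\eta>0$, the laws $\mathbb P_0$ and $\mathbb P_1$ are indistinguishable along every sequence with $N\to\infty$ and $N^{-1/2+\eta}\le\rho\le1/2$.

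Condition (M) is a conjecture, and it is less established than (L) or (E). It is a one-sided, noisy version of the conjectured hardness of finding a sparse vector planted in a random subspace (Mao and Wein, 2021). It is also an instance of non-Gaussian component analysis (Dudeja and Hsu, 2024). Lattice methods solve versions with no noise or exponentially small noise (Zadik et al., 2022; Diakonikolas and Kane, 2022), whereas the noise in (2) is at least inverse polynomial. As evidence for (M), Lemma 5 proves that polynomials of degree up to $N^{\eta/2}$ do not separate the two laws.

**Proposition 4 (The Computational Cost of Correlation).** *Assume (M), and fix $\delta\in(0,1)$ and $A>1$. Consider any sequence of $(J,k,\kappa)$ with $k\to\infty$, $J\le k^A$, and*

$$
6k\ \le\ M:=\min\{J,\kappa k\}\ \le\ k^{2-\delta}.
$$

*For every polynomial-time rule and all large $k$, there is an $\Omega$ with $\kappa(\Omega)\le\kappa$ at which the rule does not attain*

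$$
\frac1{120}\sqrt{\frac M{\log M}} .
$$

Under these conditions, Propositions 1 and 4 give the following worst-case multipliers, up to logarithmic factors.

| Correlation | Best among all rules | Best in polynomial time | Attained by |
|---|---|---|---|
| $\kappa\le J/k$ | $\sqrt k$ | $\sqrt{\kappa k}$ | Ranking rule |
| $\kappa\ge J/k$ | $\sqrt k$ | $\sqrt J$ | PoLeCe |

In the second row, PoLeCe is within a factor of order $\sqrt{\log J}$ of every polynomial-time rule. The reduction itself is unconditional: a rule that beats the bound yields a test of $\mathbb P_0$ against $\mathbb P_1$ that calls the rule once.

Here is the idea. Each observation $X_j$ becomes a pair of programs, and a coin flip decides which of the two is good. Under $\mathbb P_1$, the estimation errors of the good programs in the small cluster nearly cancel. This gives an optimal bundle with standard error of order $N^{-1/2}$, although it contains only $k$ programs. A rule with a small multiplier must then spend mostly on good programs.

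Under $\mathbb P_0$, we show that no rule can do so. It is not enough to show that the average coin flip is hard to predict, since the DM needs only $k$ good programs out of $N$ pairs. Lemma 4 shows that *all* the coin flips are hard to predict simultaneously.

## 4. When Improvement Is Feasible

The bundle rule is computable in polynomial time in two leading cases. If $k$ is bounded, the bundles can be enumerated. If $\Omega$ is diagonal, the rule with critical value $q$ maximizes

$$
\sum_{j\in S}\widehat R_j-q\Big(\sum_{j\in S}\Omega_{jj}\Big)^{1/2}
=\max_{t>0}\Big\{\sum_{j\in S}(\widehat R_j-qt\,\Omega_{jj})-\frac q{4t}\Big\}
$$

over sets $S$ of size $k$. For fixed $t$, the best set is found by sorting. The order changes at no more than $\binom J2$ values of $t$, so it suffices to compare $O(J^2)$ sets. Taking $q=\sqrt{2k\log(eJ/k)}+2.45$ gives the worst-case bound in Proposition 1. With independent estimates, then, the loss in Proposition 2 can be avoided by leaving the frontier.

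The public funds application of CLRS belongs to both cases, since it has $k=1$ and independent estimates. With so few programs the rules are close. Using the rounded estimates in their tables, the bundle rule reports about 1.06 for adult programs and 0.72 for youth programs. PoLeCe reports 1.04 and 0.76. Our computational bounds concern large menus with caps on shares and correlated estimates.

## 5. Conclusion

The multiplier $\sqrt J$ in the PoLeCe regret bound can be far from statistically optimal. Under standard hardness assumptions, however, no polynomial-time rule improves its order uniformly over the one-factor models where a constant multiplier is attainable. Under the mixture conjecture, and in the range of Proposition 4, the better of PoLeCe and a simple ranking is optimal in polynomial time up to logarithms.

Two questions remain open. We have not derived Proposition 4 from (L) or (E). We also have no matching bounds when $\min\{J,\kappa k\}$ exceeds $k^2$. There, for $J$ polynomial in $k$, Proposition 4 with a smaller $\kappa$ rules out multipliers of order $k^{1-\delta}$. We do not know whether a polynomial-time rule attains order $k$, up to logarithms.

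## Appendix A. Proofs

Logarithms are natural, and $I(\cdot\,;\cdot)$ denotes mutual information. If $\sigma$ is a uniform random sign and $D$ is any random element, Pinsker's inequality gives

$$
\mathrm E\big[\mathrm E(\sigma\mid D)^2\big]\le2I(\sigma;D). \tag{3}
$$

**Lemma 1 (Ties).** *If a rule attains $K$ at $\Omega$, then (1) holds for every $R$, with $\pi^*$ replaced by any optimal bundle $\pi_0$.*

*Proof.* For $\pi\in\Pi_k$ we have $(\pi_0-\pi)'\pi_0\ge0$, with equality only at $\pi_0$. For $t>0$, the bundle $\pi_0$ is therefore the unique optimum under $R+t\pi_0$, and every allocation has at least as much regret there as under $R$. Apply (1) at $R+t\pi_0$ and let $t\to0$. The laws of the data converge in total variation. ∎

**Lemma 2 (Guessing a Bundle).** *Let $x$ be uniform on the vectors in $\{0,1\}^{2k}$ with $k$ ones. Let $\mathcal S$ satisfy $I(x;\mathcal S)=o(k)$, and let $Y=x/2+g$, where $g\sim N(0,I)$ is independent of $(x,\mathcal S)$. Suppose that $w\in[0,1/k]^{2k}$ has $\sum_jw_j\le1$ and is computed from $(Y,\mathcal S)$ and independent randomness. Then $\Pr(w'x\ge0.8)\le0.79$ for large $k$.*

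*Proof.* Put $D=(Y,\mathcal S)$ and $\mu_j=\mathrm E(2x_j-1\mid D)$. The Kullback–Leibler divergence of $N(x/2,I)$ from $N(\mathbf 1/4,I)$ is $k/16$, so $I(x;D)\le k/16+o(k)$. Subadditivity of conditional entropy gives

$$
\sum_jI(x_j;D)\le I(x;D)+\log\Big\{4^k\Big/\binom{2k}k\Big\}\le k/16+o(k).
$$

By (3) and the Cauchy–Schwarz inequality, $\sum_j\mathrm E|\mu_j|\le k/2+o(k)$. Since $\sum_j\mu_j=0$,

$$
\mathrm E\,w'x=\mathrm E\sum_jw_j\frac{1+\mu_j}2\le\frac12+\frac1{2k}\sum_j\mathrm E(\mu_j)_+\le\frac58+o(1).
$$

Markov's inequality completes the proof. ∎

### Proof of Proposition 1

Each rule maximizes $\widehat V-\mathrm{pen}$ over a set containing all bundles, for a nonrandom penalty $\mathrm{pen}$. With probability at least 0.95, $\widehat V-V\le\mathrm{pen}$ on that set. For the ranking rule this follows from a union bound over programs. This proves the reporting guarantee.

Also $Z_{\pi^*}\ge-1.65$ with probability at least 0.95. On both events,

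$$
V(\widehat\pi)\ge\widehat V(\pi^*)-\mathrm{pen}(\pi^*)\ge V_{\max}-\mathrm{pen}(\pi^*)-1.65\,s(\pi^*).
$$

Gaussian concentration gives $q(\mathcal M)\le\mathrm E\max_{\mathcal M}Z_\pi+2.45$. The expectation is at most $\sqrt J$ for $\Pi_k$ and at most $\{2\log\binom Jk\}^{1/2}$ for $\mathcal B_k$. For the ranking rule,

$$
\sum_j\pi_j^*\sqrt{\Omega_{jj}}\le\Big(k\sum_j\pi_j^{*2}\Omega_{jj}\Big)^{1/2}\le\sqrt{\kappa(\Omega)k}\;s(\pi^*).
$$

For the converse, draw $x$ as in Lemma 2. Give the first $2k$ programs returns $x/2$ and the others zero. The unique optimum has standard error $k^{-1/2}$. If $w$ contains the first $2k$ shares of $\widehat\pi$, regret equals $(1-w'x)/2$. A multiplier of $\sqrt k/10$ would give $w'x\ge0.8$ with probability at least 0.9, contrary to Lemma 2. ∎

### Proof of Proposition 2

Put $\Delta=\sqrt{J/k}/16$ and $H=J^3$. There are three groups of programs:

- $k$ *good* programs, with return $0$ and standard error $1$;
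- $k$ *safe* programs, with return $-\Delta$ and standard error $1/H$;
- $J-2k$ *noisy* programs, with return $-H$ and standard error $H$.

The good programs form the unique optimum, and $\sqrt J\,s(\pi^*)/64=\Delta/4$.

Let $g_j$ be the standardized errors, and let $A_t^2$ be the sum of $(g_j-t)_+^2$ over noisy programs. We have $\mathrm E(g_j-t)_+^2=(1+t^2)\Phi(-t)-t\phi(t)$. The square root of this is $0.274\ldots$ at $t=1$ and $0.0759\ldots$ at $t=2$. Since $k=o(J)$, with probability tending to one

$$
A_1\ge0.27\sqrt J,\qquad A_2\le0.077\sqrt J,\qquad\Big(\sum_{j\text{ good or safe}}g_j^2\Big)^{1/2}\le0.001\sqrt J .
$$

We work on this event and take $J$ large.

Let $\pi$ have regret at most $\Delta/4$. Write $s=s(\pi)$, and put $y_j=H\pi_j$ for noisy programs. The safe share is at most $1/4$ and $\sum_jy_j\le\Delta/4$, so the good share is at least $1/2$. Hence $1/(2\sqrt k)\le s\le1+\Delta$. Using $g_j-1\le1+(g_j-2)_+$ and the Cauchy–Schwarz inequality,

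$$
\widehat V(\pi)\le0.001\sqrt J\,s+\sum_jy_j+A_2s\le\Delta/4+0.078\sqrt J\,s .
$$

Define $\widetilde\pi$ by giving noisy program $j$ the share $0.99\,s\,(g_j-1)_+/(A_1H)$ and dividing the remainder equally among the safe programs. The noisy shares sum to at most $s\sqrt J/H\le1/k$, so $\widetilde\pi\in\Pi_k$. Moreover,

$$
s(\widetilde\pi)^2\le0.99^2s^2+H^{-2}<s^2
$$

and

$$
\widehat V(\widetilde\pi)\ge0.99A_1s-\Delta-0.001\sqrt J\,s\ge0.266\sqrt J\,s-\Delta .
$$

Since $\sqrt J\,s\ge8\Delta$, we obtain $\widehat V(\widetilde\pi)-\widehat V(\pi)\ge(0.188\cdot8-1.25)\Delta>0$. ∎

### Proof of Proposition 3

We first turn a system of equations into a factor model.

**Lemma 3 (A Single Unexposed Bundle).** *Let $J=2k$, let $W$ be a $d\times J$ integer matrix, and let $t\in\mathbb Z^d$. Suppose that $x^*$ is the only vector in $\{0,1\}^J$ with $k$ ones and $Wx^*=t$. Put*

$$
F=kW-t\mathbf 1',\qquad H=1+\max_{i,j}|F_{ij}|,\qquad f=(1,H,\dots,H^{d-1})F .
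$$

*At $\Omega=I+F'F$ we have $s(x^*/k)=k^{-1/2}$ and $K_{\rm bundle}\le\sqrt d+7$. At $\Omega=I+f'f$ we have $s(x^*/k)=k^{-1/2}$ and $K_{\rm bundle}\le8$.*

*Proof.* For a bundle $\pi=x/k$, we have $F\pi=Wx-t$. This vanishes at $x^*$. At every other bundle it is a nonzero integer vector, so $s(\pi)\ge\|F\pi\|\ge1$.

Write $\widehat R-R=g+F'\xi$ with independent standard Gaussian vectors $g$ and $\xi$. At those other bundles, $Z_\pi\le\|g\|/\sqrt k+\|\xi\|$. Therefore

$$
\mathrm E\max_{\mathcal B_k}Z_\pi\le\mathrm E|Z_{x^*/k}|+\sqrt2+\sqrt d\le\sqrt d+2.3 .
$$

For the last claim, the entries of $F\pi$ are integers smaller than $H$ in absolute value. If the first nonzero entry has index $i$, then $f\pi$ is not divisible by $H^i$. Thus $f\pi$ is a nonzero integer whenever $F\pi\ne0$, and the same argument applies with one factor. ∎

*Parts (a) and (b).* For (a), take $\varepsilon=1/2$. Suppose that, for infinitely many even $J$, the rule attains $\sqrt J/15$ at every matrix of the stated kind. We construct a test that violates (L).

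Given $(a_j,b_j)_{j\le J}$, draw $x^*$ uniformly from the binary vectors with $k$ ones. Let column $j$ of $W$ be

$$
\big(a_j,\ b_j+2J(2x_j^*-1)\big)\bmod Q,
$$

viewed as an element of $\{0,\dots,Q-1\}^{r+1}$. Compute $t=Wx^*$ over the integers. Form $\Omega$ by the formulas of Lemma 3, using $f$ for (a) and $F$ for (b). Since $Q\le2J^3$, we have $|F_{ij}|\le J^4$, and the entries of $f$ have $O(J^\varepsilon\log J)$ digits.

Draw $\widehat R\sim N(x^*/2,\Omega)$ and run the rule. Reject uniformity if $\widehat\pi'x^*\ge0.8$.

Suppose first that $b_j=a_j'u+e_j \bmod Q$. With probability tending to one, all $|e_j|\le J$. Let $x\ne x^*$ be binary. Multiplying $W(x^*-x)$ by $(-u',1)$ gives, modulo $Q$,

$$
\sum_j(x_j^*-x_j)\{e_j+2J(2x_j^*-1)\}.
$$

Each term with $x_j\ne x_j^*$ lies in $[J,3J]$. The sum therefore lies strictly between $0$ and $Q$, so $Wx\ne t$ and Lemma 3 applies. The assumed multiplier then gives

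$$
(1-\widehat\pi'x^*)/2\le\sqrt{J/k}\,/15<0.1
$$

with probability at least 0.9. The test rejects with probability at least $0.9-o(1)$.

Now suppose that the $b_j$ are uniform. Then $W$ is independent of $x^*$, so

$$
I(x^*;W,t)\le(r+1)\log(kQ+1)=o(k).
$$

The input of the rule can be generated from $(W,t)$, the vector $x^*/2+g$, and independent factors $\xi$. By Lemma 2, the test rejects with probability at most 0.79. This contradicts (L).

*Part (c).* Let $\tau\in(0,1/4)$ be a constant to be chosen, and put $c=\tau^2/2$. Suppose that, for all large even $J$, a rule with the stated running time attains $c\sqrt J$ at every matrix of the stated kind. We use it to search for a solution $y\in\{0,1\}^n$ of a subset sum equation $a'y=b$.

Draw $h_1,\dots,h_n$ independently and uniformly from $\{1,\dots,2n\}$. The isolation lemma of Mulmuley, Vazirani and Vazirani (1987) states that, with probability at least $1/2$, a given nonempty subset of $\{0,1\}^n$ has a unique minimizer of $h'y$. Take $k=n$ and $J=2n$. For each $\ell\in\{0,\dots,2n^2\}$, consider the following system in $x=(y,\bar y)\in\{0,1\}^J$:

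$$
a'y=b,\qquad h'y=\ell,\qquad y+\bar y=\mathbf 1 .
$$

If the original equation is solvable, then with probability at least $1/2$ one of these systems has exactly one solution $x^*$. Let $\Omega$ be its one-factor matrix from Lemma 3.

Under $R=\tau x^*$, regret is at most $c\sqrt2\le\tau^2$ with probability at least 0.9. The event $\mathcal E=\{\widehat\pi'x^*\ge1-\tau\}$ thus has probability at least 0.9. We cannot simulate this experiment without knowing $x^*$, but we can simulate $R=0$. The likelihood ratio has second moment $\exp(\tau^2x^{*\prime}\Omega^{-1}x^*)\le e^{\tau^2k}$ under $R=0$. By the Cauchy–Schwarz inequality,

$$
\Pr\nolimits_{R=0}(\mathcal E)\ge0.81\,e^{-\tau^2k}.
$$

On $\mathcal E$ we have $\|k\widehat\pi-x^*\|_1=2k(1-\widehat\pi'x^*)\le\tau J$. Rounding $k\widehat\pi$ therefore gives a binary vector within Hamming distance $2\tau J$ of $x^*$.

For each $\ell$, run the rule $\lceil ne^{\tau^2k}\rceil$ times on independent $N(0,\Omega)$ data. Search the Hamming ball of radius $2\tau J$ around each rounded output, checking every candidate. This finds a solution, if one exists, with probability at least $1/2-o(1)$, and repetition raises that probability. Up to polynomial factors, the time is

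$$
e^{\tau^2n}\Big\{2^{2cn}+\sum_{i\le4\tau n}\binom{2n}i\Big\}.
$$

For small $\tau$ this is $O(2^{\gamma n})$, which contradicts (E). ∎

### Proof of Proposition 4

The main step is the following lemma. Throughout, $m=\lfloor N/\log^3N\rfloor$ and $\tau=1/(10\sqrt{\log N})$.

**Lemma 4 (No Sign Can Be Predicted).** *Let the rows $G_j'$ of the $N\times m$ matrix $G$ be uniform on the unit sphere. Let $\sigma$ be uniform on $\{-1,1\}^N$, let $g\sim N(0,I_N)$, and let $\zeta\sim N(0,N^{-2}I_m)$. Suppose that all of these are independent, and put*

$$
Y=\tau\sigma+g,\qquad T=G'\sigma+\zeta .
$$

*Then $\mathrm E\max_j|\mathrm E(\sigma_j\mid G,T,Y)|\le\sqrt2/10+o(1)$.*

*Proof.* Let $\mu_j=\mathrm E(\sigma_j\mid G,T,(Y_i)_{i\ne j})$. Fix $\epsilon>0$, and put $\mathcal E=\{|\mu_1|\ge\epsilon\}$ and $p=\Pr(\mathcal E)$. We claim that $p<N^{-2}$ for large $N$. Suppose instead that $p\ge N^{-2}$ along a subsequence. We convert prediction on the rare event $\mathcal E$ into prediction on average in a smaller experiment.

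*Step 1: symmetry.* Write $\zeta=\sum_{j=2}^N\zeta_j$ with independent, identically distributed centered Gaussian summands. Put $\omega_1=(G_1,\sigma_1)$ and $\omega_j=(G_j,\sigma_j,g_j,\zeta_j)$ for $j\ge2$. Let $\mathbb P$ be the product law of $(\omega_1,\dots,\omega_N)$, and let $\widetilde{\mathbb P}=\mathbb P(\cdot\mid\mathcal E)$.

The posterior that defines $\mu_1$ gives $v\in\{-1,1\}^N$ a weight proportional to

$$
\exp\Big\{-N^2\|T-G'v\|^2/2+\tau\sum_{i\ge2}v_iY_i\Big\}.
$$

It follows that $\mathcal E$ is invariant under three operations:

- permuting $\omega_2,\dots,\omega_N$;
- applying a common rotation to all $G_j$ and $\zeta_j$;
- replacing $\omega_1$ by $-\omega_1$, which leaves $T$ unchanged and reverses the sign of $\mu_1$.

Each operation preserves $\mathbb P$, and hence $\widetilde{\mathbb P}$. The last two imply that $\omega_1$ has the same law under $\widetilde{\mathbb P}$ as under $\mathbb P$.

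*Step 2: a small block reveals little about $\mathcal E$.* Put $L=\lfloor\log^{3/2}N\rfloor$ and $n=1+\lfloor(N-1)/L\rfloor$. The indices $2,\dots,N$ contain $L$ disjoint blocks of size $n-1$. Divergence from a product measure is at least the sum of the divergences of the marginals. Apply this fact to the blocks, conditionally on $\omega_1$. By Step 1, the blocks contribute equally and $\omega_1$ contributes nothing. Writing the subscript $1{:}n$ for the law of $(\omega_1,\dots,\omega_n)$, we obtain

$$
L\cdot\mathrm{KL}(\widetilde{\mathbb P}_{1:n}\,\|\,\mathbb P_{1:n})\le\mathrm{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P)=\log(1/p)\le2\log N .
$$

The density of $\widetilde{\mathbb P}_{1:n}$ with respect to $\mathbb P_{1:n}$ is $w=\Pr(\mathcal E\mid\omega_1,\dots,\omega_n)/p$. Pinsker's inequality gives $\mathrm E|w-1|\to0$.

*Step 3: a predictor in the smaller experiment.* Define

$$
T_n=\sum_{j\le n}\sigma_jG_j+\sum_{2\le j\le n}\zeta_j,\qquad D_n=\big((G_j,Y_j)_{j\le n},\,T_n\big).
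$$

Let $h=\mathrm{sign}(\mu_1)1_{\mathcal E}/p$ and $\bar h=\mathrm E(h\mid\omega_1,\dots,\omega_n)$. Then $|\bar h|\le w$ and

$$
\mathrm E\,\sigma_1\bar h=\mathrm E\,\sigma_1h=\mathrm E(|\mu_1|\mid\mathcal E)\ge\epsilon .
$$

The variable $h$ is a function of $D_n$ and $(\omega_j)_{j>n}$, and the latter is independent of $\omega_1,\dots,\omega_n$. Hence $\bar h$ is a function of $D_n$ alone. With $\bar\mu=\mathrm E(\sigma_1\mid D_n)$,

$$
\epsilon\le\mathrm E\,\bar\mu\bar h\le\mathrm E\,|\bar\mu|w\le\mathrm E|\bar\mu|+\mathrm E|w-1|. \tag{4}
$$

*Step 4: the smaller experiment is uninformative.* Each coordinate of the noise in $T_n$ has variance at least $N^{-3}$, and each coordinate of its signal has variance at most $N$. The Gaussian maximum entropy bound therefore gives

$$
I(\sigma_1,\dots,\sigma_n;D_n)\le n\tau^2/2+(m/2)\log(1+N^4).
$$

The signs are independent and enter the law of $D_n$ symmetrically, so the left side is at least $nI(\sigma_1;D_n)$. By (3),

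$$
\mathrm E\bar\mu^2\le\tau^2+(m/n)\log(1+N^4)=O(\log^{-1/2}N).
$$

The right side of (4) thus tends to zero. This contradiction proves the claim.

*Step 5: conclusion.* By symmetry and a union bound, $\mathrm E\max_j|\mu_j|\le\epsilon+1/N$ for large $N$. As $\epsilon$ is arbitrary, $\mathrm E\max_j|\mu_j|\to0$. Bayes' rule gives

$$
|\mathrm E(\sigma_j\mid G,T,Y)|=|\tanh(\tanh^{-1}\mu_j+\tau Y_j)|\le|\mu_j|+\tau|Y_j| .
$$

Finally, $\tau\,\mathrm E\max_j|Y_j|\le\tau\{\tau+\sqrt{2\log(2N)}\}\to\sqrt2/10$. ∎

We now prove the proposition. Suppose that, along a subsequence, a polynomial-time rule attains $K=\sqrt{M/\log M}/120$ at every $\Omega$ with $\kappa(\Omega)\le\kappa$. Put

$$
N=\lfloor M/3\rfloor,\qquad\rho=0.9k/N .
$$

The bounds on $M$ give $0.9N^{-1/2+\delta/4}\le\rho\le0.45$, so (M) applies. Also $J$ is polynomial in $N$.

*Step 1: the test.* Given $X_1,\dots,X_N$, draw independent uniform signs $\sigma_j$ and put $G_j=\sigma_jX_j/\|X_j\|$. Let $P$ be the orthogonal projection onto the column space of $G$. Create the following programs:

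- for each $j\le N$, two programs $(j,+)$ and $(j,-)$, with returns $\tau\sigma_j$ and $-\tau\sigma_j$;
- $\lfloor k/5\rfloor$ *filler* programs, with return $\tau$;
- programs with return zero, to bring the total to $J$.

This is possible because $2N+k/5\le M\le J$. In this order, set

$$
\Omega=\rho I_J+\begin{pmatrix}I-P&-(I-P)&0\\-(I-P)&I-P&0\\0&0&0\end{pmatrix}.
$$

The eigenvalues of $\Omega$ are at least $\rho$, and its diagonal entries are at most $1+\rho$. Hence

$$
\kappa(\Omega)\le\frac{1.45}\rho\le\frac{1.45M}{2.7k}<\kappa .
$$

Draw $\widehat R\sim N(R,\Omega)$, run the rule, and compute

$$
U=\sum_{j\le N}\sigma_j(\widehat\pi_{j,+}-\widehat\pi_{j,-})\in[-1,1].
$$

Reject $\mathbb P_0$ if $U\ge1/2$. The fillers absorb at most one fifth of the budget, so

$$
V(\widehat\pi)\le\tau(U+1/5). \tag{5}
$$

*Step 2: rejection under $\mathbb P_1$.* Let $S=\{j:B_j=1\}$. With probability tending to one, $k-\lfloor k/5\rfloor\le|S|\le k$. Let $\pi_0$ be the bundle consisting of the programs $(j,\sigma_j)$ for $j\in S$ and $k-|S|$ fillers. Its welfare is $\tau$, so it is optimal. With $v_j=\sigma_jB_j$,

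$$
k^2s(\pi_0)^2=\|(I-P)v\|^2+\rho k .
$$

We compare $v$ with $\sqrt{\rho m}\,Gz$, which lies in the column space of $G$. Put $c_j=\sqrt m/\|X_j\|$. By (2),

$$
\sigma_j\big(v_j-\sqrt{\rho m}\,G_j'z\big)=(1-c_j)B_j-c_j\rho(\nu_j-1).
$$

Now $\|X_j\|^2$ is the sum of $\theta_j^2$ and a $\chi^2_{m-1}$ variable, and $\theta_j^2\le2/\rho+2\rho\nu_j^2$. Standard tail bounds give $\max_j|\|X_j\|^2-m|=O_P(\sqrt N)$. Thus $\max_j|c_j-1|=O_P(\sqrt N/m)=o_P(\sqrt\rho)$. Since $\sum_j(\nu_j-1)^2=\{2+o_P(1)\}N$,

$$
\|(I-P)v\|\le o_P(\sqrt{\rho k})+\{1+o_P(1)\}\rho\sqrt{2N}=\{\sqrt{1.8}+o_P(1)\}\sqrt{\rho k}.
$$

It follows that $s(\pi_0)^2\le\{2.52+o_P(1)\}/N$. In particular, $s(\pi_0)\le2/\sqrt N$ with probability tending to one. On that event, for large $N$,

$$
Ks(\pi_0)\le\frac{\sqrt{M/N}}{60\sqrt{\log N}}\le0.3\tau .
$$

Apply Lemma 1 conditionally on $X$, $B$ and $\sigma$. It gives $V(\widehat\pi)\ge0.7\tau$ with probability at least $0.9-o(1)$. By (5), the test rejects with at least that probability.

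*Step 3: rejection under $\mathbb P_0$.* Now the $G_j$ are independent, uniform on the sphere, and independent of $\sigma$. With probability tending to one, $\sum_jX_jX_j'\succeq(N/2)I$ and $\max_j\|X_j\|^2\le2m$. Hence $G'G\succeq I$ with probability tending to one.

On the event $G'G\succeq I$, the input of the rule can be generated from the variables $(G,T,Y)$ of Lemma 4 and independent randomness. To see this, put

$$
\widetilde Y=(I-P)Y+\tau G(G'G)^{-1}T=\tau\sigma+(I-P)g+e,
$$

where $e=\tau G(G'G)^{-1}\zeta$. Given $G$, the vector $(e,-e)$ is Gaussian with a known covariance $C\preceq2N^{-2}I\preceq\rho I$. Add independent $N(0,\rho I-C)$ noise to $(\widetilde Y,-\widetilde Y)$. Given $(G,\sigma)$, the result has the law of the first $2N$ coordinates of $\widehat R$. The other coordinates are independent of $(G,\sigma)$, and $\Omega$ is a function of $G$.

Since $\sum_j|\widehat\pi_{j,+}-\widehat\pi_{j,-}|\le1$, Lemma 4 gives

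$$
\mathrm EU\le\mathrm E\max_j|\mathrm E(\sigma_j\mid G,T,Y)|+o(1)\le\sqrt2/10+o(1).
$$

Markov's inequality applied to $1+U$ gives $\Pr(U\ge1/2)\le0.77$ for large $N$. The rejection probabilities under $\mathbb P_1$ and $\mathbb P_0$ thus differ by at least $0.13-o(1)$, which contradicts (M). ∎

### Evidence for Condition (M)

The propositions do not use the next lemma. Its proof applies the formula of Mao and Wein (2021, Lemma 6.4) to the mixture (2).

**Lemma 5 (Low-Degree Polynomials).** *Fix $\eta>0$, and let $N^{-1/2+\eta}\le\rho\le1/2$ and $D\le N^{\eta/2}$. Uniformly over polynomials $\psi$ of degree at most $D$ in the entries of $X_1,\dots,X_N$,*

$$
|\mathrm E_1\psi-\mathrm E_0\psi|\le o(1)\sqrt{\mathrm{Var}_0\,\psi}.
$$

*Proof.* Let $h_i$ be the orthonormal Hermite polynomials, and put $a_i=\mathrm Eh_i(\theta_1)$. Given $z$, the likelihood ratio is $\prod_j\sum_ia_ih_i(X_j'z)$. For unit vectors $z$ and $\tilde z$,

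$$
\mathrm E_0\,h_i(X_1'z)h_\ell(X_1'\tilde z)=1\{i=\ell\}(z'\tilde z)^i .
$$

Let $\tilde z$ be an independent copy of $z$. The projection of the unconditional likelihood ratio onto polynomials of degree at most $D$ then has squared norm

$$
\Lambda=\sum_{i_1+\dots+i_N\le D}\Big(\prod_ja_{i_j}^2\Big)\,\mathrm E(z'\tilde z)^{i_1+\dots+i_N}.
$$

Since $0\le\mathrm E(z'\tilde z)^\ell\le(\ell/m)^{\ell/2}$ for $\ell\ge1$, we have $\Lambda\le(\sum_ia_i^2u^i)^N$ with $u=\sqrt{D/m}$.

Here $a_0=1$ and $a_1=a_2=0$. With $b=(B_1-\rho)/\sqrt\rho$, the Hermite generating function gives

$$
a_i=\mathrm E\big(b+\sqrt{-1}\,\sqrt{1-\rho}\,\nu_1\big)^i\big/\sqrt{i!}\,.
$$

For $i\ge3$ we have $\mathrm E|b|^i\le\rho^{1-i/2}$ and $\mathrm E|\nu_1|^i\le\sqrt{i!}$. Thus $a_i^2\le4^i\rho^{2-i}$. Because $u/\rho\to0$, summing the geometric series gives

$$
\Lambda\le\exp(128Nu^3/\rho)=\exp\{O(N^{-\eta/4}\log^{9/2}N)\}\to1 .
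$$

The Cauchy–Schwarz inequality gives $|\mathrm E_1\psi-\mathrm E_0\psi|\le\sqrt{(\Lambda-1)\mathrm{Var}_0\,\psi}$. ∎

## References

Andrews, I., and J. Chen (2026): "Certified Decisions," arXiv:2502.17830.

Buhai, R.-D., J. Ding, and S. Tiegel (2024): "Computational-Statistical Gaps for Improper Learning in Sparse Linear Regression," *Conference on Learning Theory*.

Chernozhukov, V., S. Lee, A. M. Rosen, and L. Sun (2026): "Policy Learning with Confidence," arXiv:2502.10653.

Diakonikolas, I., and D. Kane (2022): "Non-Gaussian Component Analysis via Lattice Basis Reduction," *Conference on Learning Theory*.

Dudeja, R., and D. Hsu (2024): "Statistical-Computational Trade-offs in Tensor PCA and Related Problems via Communication Complexity," *Annals of Statistics*, 52.

Impagliazzo, R., R. Paturi, and F. Zane (2001): "Which Problems Have Strongly Exponential Complexity?" *Journal of Computer and System Sciences*, 63.

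Jin, Y., Z. Ren, Z. Yang, and Z. Wang (2022): "Policy Learning 'without' Overlap: Pessimism and Generalized Empirical Bernstein's Inequality," arXiv:2212.09900.

Kelner, J., F. Koehler, R. Meka, and D. Rohatgi (2024): "Lasso with Latents: Efficient Estimation, Covariate Rescaling, and Computational-Statistical Gaps," arXiv:2402.15409.

Li, G., C. Ma, and N. Srebro (2022): "Pessimism for Offline Linear Contextual Bandits Using $\ell_p$ Confidence Sets," arXiv:2205.10671.

Mao, C., and A. S. Wein (2021): "Optimal Spectral Recovery of a Planted Vector in a Subspace," arXiv:2105.15081.

Mulmuley, K., U. Vazirani, and V. Vazirani (1987): "Matching Is as Easy as Matrix Inversion," *Combinatorica*, 7.

Peikert, C., and B. Waters (2008): "Lossy Trapdoor Functions and Their Applications," *Symposium on Theory of Computing*.

Regev, O. (2009): "On Lattices, Learning with Errors, Random Linear Codes, and Cryptography," *Journal of the ACM*, 56.

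Swaminathan, A., and T. Joachims (2015): "Batch Learning from Logged Bandit Feedback through Counterfactual Risk Minimization," *Journal of Machine Learning Research*, 16.

Wang, L., A. Krishnamurthy, and A. Slivkins (2024): "Oracle-Efficient Pessimism: Offline Policy Optimization in Contextual Bandits," arXiv:2306.07923.

Xiao, C., Y. Wu, T. Lattimore, B. Dai, J. Mei, L. Li, C. Szepesvári, and D. Schuurmans (2021): "On the Optimality of Batch Policy Optimization Algorithms," arXiv:2104.02293.

Zadik, I., M. J. Song, A. S. Wein, and J. Bruna (2022): "Lattice-Based Methods Surpass Sum-of-Squares in Clustering," *Conference on Learning Theory*.

Zhang, Y., M. J. Wainwright, and M. I. Jordan (2014): "Lower Bounds on the Performance of Polynomial-Time Algorithms for Sparse Linear Regression," *Conference on Learning Theory*.
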